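\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A sharp threshold for the persistence of cooperation with corrupt enforcers under noisy payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bribes undermine punishment, but they also pay the enforcers. Which institutions can keep cooperation alive in these circumstances has mostly been studied one small model at a time. Here we treat the $N$-player public goods game with any number of roles and nonlinear fines and bribes, under replicator dynamics with nondegenerate payoff noise. We assume that no transfers occur in unanimous groups, and that plain cooperators are the cheapest contributors and neither pay nor impose sanctions. Suppose that a lone enforcer keeps at most a share $\eta$ of what the violators lose, and that a sanction is multiplied by at least $s$ when the violator faces $N-1$ enforcers instead of one. If $\eta(N-1)<s$, then under every such institution with nonzero invasion rates, almost surely, nearly everybody defects for a positive fraction of the time. If $\eta(N-1)>s$, three roles suffice for cooperation to persist. The proof rests on a general exclusion principle. For any number of types and generic pairwise invasion rates, these rates alone decide whether some set of types can coexist. If none can, the expected time in $[0,T]$ spent away from monomorphic states is polylogarithmic in $T$.
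\end{abstract}

\section{Introduction}

In the public goods game (PGG), free riders earn more than contributors, and selection removes cooperation. A standard remedy is pool punishment, in which some individuals pay for an institution that fines defectors~\cite{Sigmund}. Enforcers can be bribed, however, and both models and experiments show that this changes what punishment achieves~\cite{Abdallah,Muthukrishna,Huang,Lee,Li}. Appointing monitors to watch the enforcers raises the same problem one level higher~\cite{Hurwicz}.

Liu, Chen and Szolnoki~\cite{Liu} studied cooperators, defectors and pool punishers when bribes are offered and accepted at random. They found that the income from bribes can keep punishers, and hence cooperation, in the population. They sought necessary conditions for cooperation in a corrupt environment, and left open the effect and the design of anti-corruption strategies. In their model, the interior equilibrium is asymptotically stable only if punishers collect more than defectors lose. One would like to know whether a better institution could run on a small part of what it takes from violators. Since one can always add further monitors, judges or bribing strategies, the answer requires a theorem that holds for any number of roles.

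The available theory does not directly provide one. For populations with noisy payoffs there are general criteria for persistence and extinction~\cite{BHS,SBA,HN,FS}, but they require the invasion rates at all invariant measures on the boundary, which are usually unknown. Explicit results cover three species~\cite{HNS}, or linear interactions with additional structure~\cite{HI,Ramirez}. The deterministic invasion graph criterion of~\cite{HSch} assumes that invasions form no cycle. Enforcement produces cycles, and sanctions in groups are in general nonlinear. The effect of such higher-order interactions on coexistence is itself an active question~\cite{Gibbs}.

In this work we first prove an exclusion principle for replicator dynamics with nondegenerate noise. Let $\Lambda$ be the matrix of the rates at which one type invades another, and suppose it satisfies a generic regularity condition. Then some set of types can coexist if and only if a principal submatrix of $\Lambda$ maps a nonnegative vector to a positive one. The minimal such sets are exactly the minimal communities. If there is none, a population of $n$ types is nearly monomorphic for all but an expected time $O((\log T)^{n-2})$ of $[0,T]$. The criterion involves neither the higher-order interactions nor the noise intensity.

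We then apply the principle to institutions that make no transfers in unanimous groups, and in which plain cooperators are the cheapest contributors and neither pay nor impose sanctions. If $\eta$ is the enforcers' share and $s$ the escalation of sanctions, both defined in Sec.~\ref{sec:model}, the threshold is
\begin{equation}\label{rule}
\eta\,(N-1)>s .
\end{equation}
When this inequality holds, three roles can sustain cooperation. When it is strictly reversed, no such institution with nonzero invasion rates can, whatever its number of roles. For the model of~\cite{Liu}, inequality~\eqref{rule} is the stability condition found there. The idea of paying enforcers from the sanctions goes back to Becker and Stigler~\cite{Becker}, and~\eqref{rule} says how much must be paid.

Our main tool is the average Lyapunov function $\sum_j\xi_j\log x_j$~\cite{HS}. It was used with the matrix of invasion rates in~\cite{Hofbauer}, and for stochastic dynamics in~\cite{BHS,HI,SBA,HN}, in part with weights of both signs. What we add is an induction over sets of types that needs only pairwise data, and an estimate over all scales of rarity that gives the polylogarithmic bound without a Markov property.

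\section{Model and method}\label{sec:model}

\subsection{Public goods game}

Groups of $N\ge3$ players are sampled from an infinite well-mixed population. A contribution $c$ is multiplied by $r\in(1,N)$ and shared by the group, so its net cost is $\kappa=c-rc/N>0$. There are $n$ \emph{roles}. A role specifies whether to contribute, whom to inspect, and with what probabilities to offer or accept bribes. A player in role $i$ earns
\begin{equation}
\pi_i=\frac{rc}{N}N_+-c_i+\varphi_i .
\end{equation}
Here $N_+$ is the number of contributing co-players and $c_i\ge0$ is the net private cost of the role. The term $\varphi_i$ is the expected net transfer from all fines, bribes and bounties, and it depends on the composition of the group. The roles include the plain defector $D$, with $c_D=0$, and the plain cooperator $C$, with $c_C=\kappa$. Every other contributing role costs at least $\kappa+G$, where $G>0$.

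In a group of one $j$-player and $N-1$ $i$-players, let $u_{ij}$ be the transfer to the lone $j$-player and $v_{ij}$ the transfer to each $i$-player. For $\eta\ge0$ and $s>0$, we speak of an \emph{$(\eta,s)$-institution} if the following conditions hold.
\begin{itemize}
\item[(I1)] There are no transfers in a group whose members all have the same role. We put $u_{ii}=0$.
\item[(I2)] $u_{iC}\ge0$ for all $i$, and $u_{CD}=0$.
\item[(I3)] $u_{ij}\le\eta(N-1)\max\{-v_{ij},0\}$ for $i\ne j$.
\item[(I4)] If $v_{ij}<0$, then $u_{ji}\le s\,v_{ij}$.
\end{itemize}
Condition (I2) holds if plain cooperators neither pay nor impose sanctions. By (I3), a lone enforcer keeps at most the share $\eta$ of what the others lose. By (I4), a violator facing $N-1$ enforcers loses at least $s$ times as much as a violator facing one. We may take $s=1$ whenever more enforcers never mean a milder sanction. If sanctions add up over pairs of players, as in~\cite{Liu}, we may take $s=N-1$. Nothing is assumed about the transfers in any other group.

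Let $P_i(x)$ be the expected payoff of role $i$ when the frequencies are $x$, and let $e_i$ be the state in which everybody plays $i$. The rate at which $j$ invades $i$ is
\begin{equation}\label{lambda}
\lambda_{ij}=P_j(e_i)-P_i(e_i)=c_i-c_j+u_{ij}.
\end{equation}
The institution is \emph{generic} if $\lambda_{ij}\neq0$ for all $i\ne j$. This excludes finitely many hyperplanes of cost vectors. Finally, $F^*=\max_i(-u_{iD})\ge0$ denotes the largest loss of a lone defector.

\subsection{Replicator equation}

We let the payoffs fluctuate, following Fudenberg and Harris~\cite{FH}. The frequencies $X_i$ are given by
\begin{equation}\label{sde}
dY=\beta\,dt+\sigma\,dW,\qquad X_i=\frac{e^{Y_i}}{\sum_ke^{Y_k}},
\end{equation}
where $W$ is a Brownian motion in $\R^n$, $n\ge2$, and the initial state is any point of $\R^n$. For $\beta=P(X)$ and $\sigma=0$ this is the replicator equation $\dot x_i=x_i(P_i-\bar P)$. Our basic case is $\beta=P(X)$ with a constant invertible matrix $\sigma$, which may be arbitrarily small.

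The proofs use less. Fix a matrix $\Lambda=(\lambda_{ij})$ with zero diagonal. We only assume that $\beta$ and $\sigma$ are progressively measurable and that, with $a=\sigma\sigma^{\mathsf T}$,
\begin{equation}\label{ass}
|\beta_i|\le K,\qquad K^{-1}I\le a\le KI,\qquad |\beta_j-\beta_i-\lambda_{ij}|\le K(1-X_i)
\end{equation}
for all $i,j$ and some constant $K\ge\max\{1,3\max|\lambda_{ij}|\}$. This covers all Lipschitz payoffs. It also covers bounded history-dependent campaigns and subsidies, provided they do not alter the transfers in groups with at most one dissenter.

By It\^o's formula,
\begin{equation}\label{ito}
d\log X_j=\Big[\beta_j-X\cdot\beta-\tfrac12\operatorname{tr}\big(a(\operatorname{diag}X-XX^{\mathsf T})\big)\Big]dt+(e_j-X)\cdot\sigma\,dW .
\end{equation}
Put $\chi=1-\max_iX_i$. The trace lies between $0$ and $2K\chi$. Hence, by~\eqref{ass}, the bracket equals
\begin{equation}\label{bracket}
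\sum_iX_i\lambda_{ij}+O(\chi).
\end{equation}

We also consider \emph{exploration} at rate $\mu$, where each player switches to each role at that rate. This adds $\mu(1/X_i-n)$ to the drifts of $Y_i$ and of $\log X_i$. Unless we say otherwise, $\mu=0$.

\section{Theoretical analysis}

\subsection{Viable sets of roles}

For a set $S$ of roles, $\Lambda_S$ is the corresponding principal submatrix. Inequalities between vectors are meant entrywise. We call $S$ \emph{viable} if
\[
\Lambda_S\,\xi>0\quad\text{for some }\xi\ge0 .
\]
A single role is never viable, and a pair is viable exactly when each member invades the other. In the language of~\cite{CPS}, no set is viable exactly when $-\Lambda$ is semimonotone.

We call $\Lambda$ \emph{regular} if, for every $S$ with $|S|\ge2$, no probability vector $\nu$ on $S$ satisfies $\nu^{\mathsf T}\Lambda_S=0$. Regularity implies $\lambda_{ij}\ne0$ for $i\ne j$. It holds if all principal minors of order at least two are nonzero, and thus on an open dense set of matrices with zero diagonal.

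From now on let $\Lambda$ be regular. By Gordan's theorem of the alternative, for each $S$ with $|S|\ge2$ we can fix a vector $\xi^S\in\R^S$ such that every entry of $\Lambda_S\xi^S$ is at least $2$. If $S$ is viable, a small perturbation lets us take $\xi^S>0$. If $S$ is not viable, then $\xi^S$ has a negative entry.

\subsection{Estimates for subcommunities}

Fix a large number $H$. For $y\in\R^S$, we say that role $i$ \emph{leads} if $y_i-y_j>H$ for all $j\in S\setminus\{i\}$. The \emph{spread} is $\Delta(y)=\max_jy_j-\min_jy_j$. An \emph{$S$-process} is an It\^o process $Y$ in $\R^S$, with any initial law, whose drift $\beta$ and covariance rate $a$ satisfy $|\beta_i|\le2K$, $K^{-1}I\le a\le KI$ and
\begin{equation}\label{lead}
|\beta_j-\beta_i-\lambda_{ij}|\le nKe^{-H}\quad\text{for all $j\in S$, whenever $i$ leads.}
\end{equation}
Its frequencies $X$ are normalized over $S$. By~\eqref{ass}, the process~\eqref{sde} is a $\{1,\dots,n\}$-process.

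Let $m(T)$ be the \emph{mixed time}, that is, the time in $[0,T]$ during which nobody leads. Define
\[
f_S(T)=\sup\E\,m(T),\qquad g_S(T)=\max_{\emptyset\ne S'\subsetneq S}f_{S'}(T),
\]
where the supremum is over all $S$-processes. If $|S|=1$, then $f_S=0$. An $S$-process restarted at a stopping time, and conditioned on an event known at that time, is again an $S$-process. Thus every uniform estimate below also holds conditionally after stopping times.

For $|S|\ge2$ put
\[
V=\sum_{j\in S}\xi^S_j\log X_j .
\]
This is a Lipschitz function of $Y$. By~\eqref{ito} and~\eqref{lead}, its drift is $(\Lambda_S\xi^S)_i+O(e^{-H})$ when $i$ leads. We take $H$ so large that, for every $S$,
\begin{equation}\label{drift}
\text{the drift of $V$ is at least $1$ whenever somebody leads.}
\end{equation}

Below, $M$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $\Lambda$, $K$, $H$ and the chosen vectors $\xi^S$. We have $|V|\le M(1+\Delta)$. The drift and the variance rate of $V$ are bounded, so the exponential martingale inequality gives
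\begin{equation}\label{gauss}
\Prob\Big(\sup_{t\le w}|V_t-V_0|\ge Mw+x\Big)\le2e^{-\gamma x^2/w},\qquad x,w>0 .
\end{equation}

The first lemma shows that a very rare role can be ignored for a long time.

\begin{lemma}\label{window}
Let $|S|\ge2$, $R\ge4H$ and $w\le R/(16K)$. Every $S$-process with $\Delta(Y_0)\ge R$ satisfies
\[
\E\,m(w)\le g_S(w)+Re^{-R}.
\]
\end{lemma}

\begin{proof}
Condition on the indices $i$ and $j$ of the largest and smallest initial coordinates. Put $S'=S\setminus\{j\}$, and let $\zeta$ be the first time at which $Y_i-Y_j\le H$. Before $\zeta$, role $j$ does not lead, and any other role leads in $S$ if and only if it leads in $S'$. So the coordinates in $S'$ satisfy the conditions for an $S'$-process up to $\zeta$.

After $\zeta$ we continue these coordinates with the same martingale part and with the drift $\beta_l=\sum_{k\in S'}X'_k\lambda_{kl}$, where $X'$ denotes their own frequencies. This drift is Lipschitz, and it satisfies~\eqref{lead} because $K\ge3\max|\lambda_{kl}|$. We obtain an $S'$-process, and therefore $\E\,m(w)\le f_{S'}(w)+w\,\Prob(\zeta\le w)$.

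If $\zeta\le w$, then $Y_i-Y_j$ has fallen by at least $3R/4$. Its drift accounts for at most $4Kw\le R/4$ of this, and its variance rate is at most $2K$. Hence $\Prob(\zeta\le w)\le\exp(-R^2/(16Kw))\le e^{-R}$. Since $w\le R$, the claim follows.
\end{proof}

\begin{lemma}\label{step}
Suppose that $|S|\ge2$ and $g_S(T)=o(T)$. There are $w,R_0,\theta_0>0$ such that every $S$-process and every $\theta\in(0,\theta_0]$ satisfy
\[
\E\,e^{-\theta(V_w-V_0)}\le
\begin{cases}
e^{-\theta}&\text{if }\Delta(Y_0)\ge R_0,\\
M&\text{in all cases.}
\end{cases}
\]
\end{lemma}

\begin{proof}
By~\eqref{drift}, $\E(V_w-V_0)\ge w-M\,\E\,m(w)$. Choose $w$ with $w-M(g_S(w)+1)\ge2$, and put $R_0=\max\{4H,16Kw\}$. If $\Delta(Y_0)\ge R_0$, Lemma~\ref{window} gives $\E(V_w-V_0)\ge2$. By~\eqref{gauss}, each exponential moment of $|V_w-V_0|$ is bounded uniformly over all $S$-processes. This proves the second bound. In the first case it also gives $\E\,e^{-\theta(V_w-V_0)}\le1-2\theta+M\theta^2$, which is at most $e^{-\theta}$ for small $\theta$.
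\end{proof}

We call the step $k\in\{0,1,\dots\}$ \emph{central} if $\Delta(Y_{kw})<R_0$. At central steps $|V|\le V_*$ for a constant $V_*$. At all other steps $V$ tends to increase. If $\xi^S>0$, this pulls the population back to the center of the simplex. Otherwise it eventually drives the population away.

\begin{lemma}\label{escape}
Suppose that $|S|\ge2$, that $g_S(T)=o(T)$ and that $S$ is not viable. For every $S$-process and every $R\ge1$, the set $\{t\ge0:|V_t|\le R\}$ has expected diameter at most $MR$.
\end{lemma}

\begin{proof}
Take $\theta=\theta_0$. We first show that the total number $J$ of central steps has a geometric tail.

Since $\xi^S$ has a negative entry, $V$ is unbounded above on $\R^S$. Thus there is a point $y^*$ such that $V\ge V_*+1/\theta$ on the unit ball around $y^*$. From a central step, the process is in this ball one step later with probability at least $\gamma$, up to a common shift of the coordinates. This follows from a standard barrier argument. Shift the coordinates so that the smallest is initially zero, which puts the initial state in a bounded set. Let $z_t$ be the difference between $Y_t$ and the straight path that reaches $y^*$ at time $w$, and put $\psi=\max\{1-|z|^2,0\}$. The function $\psi^3$ is twice continuously differentiable, and its drift is at least
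\[
12K^{-1}\psi(1-\psi)-M\psi^2\ \ge\ -M'\psi^3
\]
for a constant $M'$, because the left side is nonnegative for small $\psi$. Hence $\Prob(|z_w|<1)\ge\E\,\psi_w^3\ge e^{-M'w}$.

By Lemma~\ref{step}, $e^{-\theta V_{kw}}$ is a supermartingale until the next central step. Once $V_{kw}\ge V_*+1/\theta$, optional stopping bounds the probability of another central step by $e^{-1}$. So each central step is the last with conditional probability at least $\gamma$, and $\Prob(J>k)\le(1-\gamma)^k$.

Next let $J_k$ count the central steps before $k$. By Lemma~\ref{step}, there is a constant $M_1$ such that
\[
\exp\big(-\theta(V_{kw}-V_0)+\theta k-M_1J_k\big)
\]
is a supermartingale. Markov's inequality yields
\[
\Prob(V_{kw}-V_0\le k/2)\le\Prob(M_1J>\theta k/4)+e^{-\theta k/4}\le Me^{-\gamma k}.
\]
By~\eqref{gauss}, the probability that $V$ moves by more than $k/4$ during $[kw,(k+1)w]$ is also at most $Me^{-\gamma k}$. Summing over $k$, we find a random time $L$ with $\E L\le M$ such that $V_t-V_0\ge t/(8w)$ for all $t\ge L$.

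Apply this from the first time at which $|V|\le R$. After a further time $L+24wR$ we have $V\ge2R$ forever, which proves the lemma.
\end{proof}

\begin{lemma}\label{polylog}
If $|S|\ge2$ and no subset of $S$ is viable, then $f_S(T)\le M(\log T)^{|S|-2}$ for $T\ge2$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. For $|S|=2$ we have $g_S=0$. For larger $S$ the induction hypothesis gives $g_S(T)\le M(\log T)^{|S|-3}$. In both cases Lemma~\ref{escape} applies.

Since $|V|\le M(1+\Delta)$, there are $R_1\ge2$ and $\gamma_1\in(0,1]$ such that $|V|\ge R\ge R_1$ implies $\Delta\ge\gamma_1R\ge4H$. Put $w_R=\gamma_1R/(16K)\le R$. We may assume $T\ge R_1$. We sort the times in $[0,T]$ by the size of $|V|$.

(1) The times with $|V|\le R_1$ have bounded expected measure, by Lemma~\ref{escape}.

(2) Let $R=2^kR_1<T$. Cover the times with $R\le|V|\le2R$ by windows of length $w_R$, starting each window at the first such time that is not earlier than the end of the previous one. The starting times are stopping times. By Lemma~\ref{escape}, the expected number of windows is at most $1+2MR/w_R$, which is bounded independently of $R$. By Lemma~\ref{window}, the conditional expected mixed time in each window is at most $g_S(T)+\gamma_1Re^{-\gamma_1R}$.

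(3) The times in $[0,T]$ with $|V|\ge T$ are covered in the same way by at most $1+T/w_T$ windows of length $w_T$. This number is bounded, and each window contributes at most $g_S(T)+1$.

There are $O(\log T)$ scales in (2), and their exponential terms have a bounded sum. Therefore $f_S(T)\le M+Mg_S(T)\log T$, which completes the induction.
\end{proof}

\subsection{Exclusion and coexistence}

We now return to the process~\eqref{sde} under assumption~\eqref{ass}, and distinguish two cases. We write $\bar X(T)=T^{-1}\int_0^TX\,dt$, and $|\cdot|$ for the Lebesgue measure of a set of times.

\subsubsection{No set of roles is viable}

\begin{theorem}\label{exclusion}
Suppose that $\Lambda$ is regular and that no set is viable. Let $\varepsilon>0$.
\begin{itemize}
\item[(a)] There is a constant $M_\varepsilon$, independent of the initial state, such that
\[
\E\,\big|\{t\le T:\max_iX_i(t)<1-\varepsilon\}\big|\le M_\varepsilon(\log T)^{n-2},\qquad T\ge2 .
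\]
Moreover, $T^{-1}\int_0^T\chi\,dt\to0$ almost surely.
\item[(b)] Almost surely, either $X$ converges to a state $e_i$ with $\lambda_{ij}<0$ for all $j\ne i$, or $\bar X(T)$ has no limit.
\item[(c)] With exploration at a sufficiently small rate $\mu=e^{-\ell}$, almost surely
\[
\limsup_{T\to\infty}\frac1T\big|\{t\le T:\max_iX_i(t)<1-\varepsilon\}\big|\le M_\varepsilon\frac{(\log\ell)^{n-2}}{\ell}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $H$ so large that also $ne^{-H}\le\varepsilon$. A leading role then has frequency at least $1-\varepsilon$, and Lemma~\ref{polylog} gives the bound. Since $\sum_k2^{-k}\,\E\,m(2^k)<\infty$ and $m$ is nondecreasing, $m(T)=o(T)$ almost surely. Letting $H\to\infty$ along the integers proves the second claim.

(b) The martingale in~\eqref{ito} is $o(T)$ almost surely. By~\eqref{bracket} and (a), on the event that $\bar X(T)$ has a limit $\nu$,
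\[
T^{-1}\log X_j(T)\to(\nu^{\mathsf T}\Lambda)_j\le0\qquad\text{for all }j .
\]
If this limit is negative, then $\nu_j=0$. So $\nu^{\mathsf T}\Lambda$ vanishes on the support of $\nu$, and regularity forces $\nu=e_i$ for some $i$. The limits for $j\ne i$ are then the nonzero numbers $\lambda_{ij}$. They are therefore negative, and $X\to e_i$.

(c) Keep $H$ with $ne^{-H}\le\varepsilon$. Divide time into windows of length $\gamma_2\ell$, with $\gamma_2$ a small constant. At the start of a window put $S=\{i:X_i\ge\mu^{1/2}\}$. Let $\zeta$ be the first subsequent time at which a role in $S$ falls to $\mu^{3/4}$ or a role outside $S$ rises to $\mu^{1/4}$.

Either event requires some $\log X_i$ to move by $\ell/4$ within the region $X_i\ge\mu$. In this region its drift is bounded independently of $\mu$, and its variance rate is always bounded. If $\gamma_2$ is small, then $\zeta$ falls within the window with conditional probability at most $Me^{-\gamma\ell}$.

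Let $\mu$ be small. Before $\zeta$, the roles outside $S$ are more than $H$ below the largest coordinate, so a role leads if and only if it leads within $S$. For $i,j\in S$, exploration changes $\beta_j-\beta_i$ by at most $\mu^{1/4}\le Ke^{-H}$, and it changes $\beta_i$ by at most $K$. The coordinates in $S$, continued after $\zeta$ as in Lemma~\ref{window}, thus form an $S$-process. By Lemma~\ref{polylog}, the conditional expected mixed time in the window is at most $M(\log\ell)^{n-2}$. The strong law for bounded martingale differences gives the claim.
\end{proof}

\subsubsection{Some set of roles is viable}

\begin{theorem}\label{coexistence}
Suppose that $\Lambda$ is regular, and that $S$ is viable while its proper subsets are not. Consider~\eqref{sde} with exactly the roles in $S$ present. There are $M,\alpha>0$ such that, from every initial state, almost surely
\[
\limsup_{T\to\infty}\frac1T\big|\{t\le T:\min_{j\in S}X_j(t)<\varepsilon\}\big|\le M\varepsilon^\alpha\qquad\text{for all }\varepsilon\in(0,1),
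\]
and $T^{-1}\log X_j(T)\to0$ for all $j\in S$.
\end{theorem}

\begin{proof}
Lemma~\ref{polylog} gives $g_S(T)=o(T)$, so Lemma~\ref{step} applies. Here $\xi^S>0$ and $V\le0$. Put $\theta=\theta_0/2$ and
\[
Z_k=e^{-\theta V_{kw}},\qquad Z_k^*=\sup_{kw\le t\le(k+1)w}e^{-\theta V_t}.
\]
Write $\E_k$ for the conditional expectation at time $kw$. Since $Z_k$ is bounded at central steps, Lemma~\ref{step} gives
\[
\E_kZ_{k+1}\le e^{-\theta}Z_k+M,\qquad\E_kZ_{k+1}^2\le e^{-2\theta}Z_k^2+M .
\]
By~\eqref{gauss}, $\E_kZ_k^*\le MZ_k$ and $\E_k(Z_k^*)^2\le MZ_k^2$. Both sequences are therefore bounded in $L^2$, and the strong law for martingale differences applies to them. It shows first that the averages of $Z_k$, and then that the averages of $Z_k^*$, have upper limit at most $M$ almost surely.

If $X_j<\varepsilon$ for some $j$, then $e^{-\theta V}\ge\varepsilon^{-\alpha}$ with $\alpha=\theta\min_j\xi^S_j$. This proves the first claim. We also get $Z_k^*=O(k)$, so $V_T=O(\log T)$, which proves the second.
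\end{proof}

\begin{corollary}\label{stationary}
Let $\beta=P(X)$ with Lipschitz payoffs, let $\sigma$ be constant and invertible, and let $\Lambda$ be regular. Call $S$ a community if $|S|\ge2$ and there is a stationary distribution under which exactly the roles in $S$ are present. Then a community exists if and only if a viable set exists, and the minimal communities are the minimal viable sets.
\end{corollary}

\begin{proof}
For a community $S$ and large $H$, the stationary process has $\E\,m(T)$ equal to a positive multiple of $T$. By Lemma~\ref{polylog}, $S$ contains a viable set. Conversely, let $S$ be a minimal viable set. The preceding proof gives $\sup_t\E\,e^{-\theta V_t}<\infty$, so the laws of $X(t)$ are tight in the open face of $S$. The process is Feller, and the Krylov--Bogoliubov theorem gives a stationary distribution on that face. These two facts imply both claims.
\end{proof}

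\subsection{The threshold for the enforcers' share}

Let $X_+$ be the total frequency of the contributing roles, and put
\[
\rho=\frac{\kappa G}{(\kappa+G)(\kappa+F^*)}>0 .
\]
This number does not depend on the noise or on the number of roles.

We also define the \emph{three-role institution} with sanction $F>0$. Its roles are $C$, $D$ and a contributing enforcer $P$ with cost $\kappa+G$. In a group with $k\ge1$ enforcers, each defector loses
\begin{equation}\label{schedule}
F\Big(1+(s-1)\frac{k-1}{N-2}\Big),
\end{equation}
and the enforcers divide $\eta$ times the total loss equally. There are no other transfers. Conditions (I1)--(I4) hold, since $v_{DP}=-F$, $u_{DP}=\eta(N-1)F$ and $u_{PD}=-sF$.

\begin{theorem}\label{threshold}
Consider the dynamics~\eqref{sde} under assumption~\eqref{ass}, with $\Lambda$ given by~\eqref{lambda}.
\begin{itemize}
\item[(a)] Suppose that $\eta(N-1)<s$. For every generic $(\eta,s)$-institution, every initial state and every $\varepsilon\in(0,1)$, almost surely
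\[
\liminf_{T\to\infty}\frac1T\big|\{t\le T:X_+(t)<\varepsilon\}\big|\ge\rho .
\]
With exploration at any sufficiently small rate, the same holds with $\rho-\varepsilon$ in place of $\rho$. All conclusions of Theorem~\ref{exclusion} hold as well.
\item[(b)] Suppose that $\eta(N-1)>s$ and $F>(\kappa+G)/s$. The three-role institution is generic, and its three roles coexist in the sense of Theorem~\ref{coexistence}. In particular, the long-run fraction of time with $X_+<\varepsilon$ is at most $M\varepsilon^\alpha$. For $\beta=P(X)$, almost surely
\[
\limsup_{T\to\infty}\bar X_D(T)\le\frac{G}{\eta F\min\{1,s\}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By~\eqref{lambda}, $\lambda_{ij}+\lambda_{ji}=u_{ij}+u_{ji}$. If $u_{ij}>0$, then $v_{ij}<0$ by (I3), and (I3) and (I4) give
\[
u_{ij}+u_{ji}\le\big(\eta(N-1)-s\big)|v_{ij}|<0 .
\]
The case $u_{ji}>0$ is symmetric. Hence
\begin{equation}\label{negsum}
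\lambda_{ij}+\lambda_{ji}\le0,\quad\text{with equality only if }u_{ij}=u_{ji}=0 .
\end{equation}
It follows that $\xi^{\mathsf T}\Lambda_S\xi\le0$ for all $\xi\ge0$, so no set is viable.

To check regularity, suppose that $\nu^{\mathsf T}\Lambda_S=0$ for a probability vector $\nu$, with $|S|\ge2$. Then $\nu^{\mathsf T}\Lambda_S\nu=0$, so~\eqref{negsum} gives $u_{ij}=0$ on the support of $\nu$. For $j$ in the support we obtain $0=(\nu^{\mathsf T}\Lambda_S)_j=\sum_i\nu_ic_i-c_j$. All roles in the support thus have the same cost, and their mutual invasion rates vanish. By genericity the support is a single role $i$. But then $\lambda_{ij}=0$ for the other $j\in S$, which contradicts genericity. So $\Lambda$ is regular, and Theorem~\ref{exclusion} applies.

Now allow $\mu\ge0$ and put $\delta=\mu+\limsup_TT^{-1}\int_0^T\chi\,dt$. By Theorem~\ref{exclusion}, $\delta=0$ if $\mu=0$, and $\delta$ has a deterministic bound that tends to zero with $\mu$. Exploration lowers the drift of $\log X_j$ by at most $n\mu$, and $\log X_j\le0$. Hence~\eqref{ito} and~\eqref{bracket} show that, almost surely, every limit point $\nu$ of $\bar X(T)$ satisfies
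\begin{equation}\label{saturated}
\sum_i\nu_i\lambda_{ij}\le M\delta\qquad\text{for all }j .
\end{equation}

Let $\nu_-$ be the total weight of the non-contributing roles, and $\nu_E$ that of the contributing roles other than $C$. By (I2), we have $\lambda_{iC}\ge c_i-\kappa$ and $\lambda_{CD}=\kappa$. Also $\lambda_{iD}\ge-F^*$. Taking $j=C$ and $j=D$ in~\eqref{saturated} gives
\[
G\nu_E\le\kappa\nu_-+M\delta,\qquad\kappa\nu_C\le F^*(\nu_-+\nu_E)+M\delta .
\]
Since $\nu_C+\nu_-+\nu_E=1$, we obtain
\[
\kappa\le(\kappa+F^*)(1+\kappa/G)\,\nu_-+M\delta,
\]
that is, $\nu_-\ge\rho-M\delta$.

Finally, at every time
\[
\mathbf 1\{X_+<\varepsilon\}\ge1-X_+-\chi/\varepsilon .
\]
Indeed, the right side is nonpositive if $\chi\ge\varepsilon$ or if a most frequent role contributes. In the remaining case $X_+\le\chi<\varepsilon$. Averaging over time, the lower limit in (a) is at least $\rho-(M+1/\varepsilon)\delta$. Both claims follow.

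(b) In the order $C,D,P$,
\[
\Lambda=\begin{pmatrix}0&\kappa&-G\\-\kappa&0&A\\G&-A'&0\end{pmatrix},\qquad
A=\eta(N-1)F-\kappa-G,\quad A'=sF-\kappa-G .
\]
We have $A>A'>0$. All off-diagonal entries are nonzero and $\det\Lambda=\kappa G(A-A')\ne0$, so the institution is generic and $\Lambda$ is regular. No pair is viable. Choose $\omega>1$ and $\xi_C$ with $\omega A'<\xi_C<A$. Then $\xi=(\xi_C,\omega G,\kappa)$ satisfies $\Lambda\xi>0$. Thus $\{C,D,P\}$ is a minimal viable set, and Theorem~\ref{coexistence} applies.

A defector meets an enforcer with probability at least $X_P$, so its expected loss is at least $F\min\{1,s\}X_P$. In every group the total gain is $\eta$ times the total loss. Taking expectations, $X_P$ times the expected income of an enforcer equals $\eta X_D$ times the expected loss of a defector. Therefore
\[
P_P(X)-P_C(X)\ge\eta F\min\{1,s\}X_D-G .
\]
The left side is the drift of $\log(X_P/X_C)$. Its time average tends to zero by Theorem~\ref{coexistence}, which proves the last bound.
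\end{proof}

\section{Numerical examples}

We evaluate the results for three choices of parameters. All values are computed from the formulas, without simulation.

\subsection{Additive sanctions}

In the model of~\cite{Liu}, each pair of a defector and a punisher agrees on a bribe with probability $pq$. The defector then pays $h$ and the punisher receives $b$. Otherwise the defector pays the fine $B>0$. This is the three-role institution with
\[
s=N-1,\qquad F=(1-pq)B+pqh,\qquad\eta=pqb/F .
\]
Rule~\eqref{rule} becomes $pqb>(1-pq)B+pqh$, which requires $b>h$. The example of stable three-strategy coexistence in~\cite{Liu} has $b=0.8$ and $h=0.1$, so the punisher receives eight times what the defector pays.

The heteroclinic example in~\cite{Liu} has $N=5$, $\kappa=0.4$, $G=B=0.5$, $h=b=0.4$ and $pq=0.8$. Here $\eta=16/21$, $F^*=1.68$ and $\rho\approx0.107$. With noise, nearly everybody defects for more than a tenth of the time. This bound survives the addition of any number of monitors and judges, as long as the result is a generic $(\eta,N-1)$-institution with $\eta<1$ and the same $G$ and $F^*$.

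\subsection{One sanction per offense}

Suppose instead that a defector pays $F$ once if at least one enforcer is present. With probability $pq$ the payment is a bribe kept by the enforcers, and otherwise it is a fine that leaves the group. Then $s=1$ and $\eta=pq$, so the threshold is $pq>1/(N-1)$.

Take $N=5$, $\kappa=0.4$, $G=0.5$ and $F=1$. For $pq=0.3$ we have $A=0.3>A'=0.1$, and the three roles coexist without any subsidy. A campaign that lowers $pq$ to $0.24$ gives $A=0.06$. Nearly everybody then defects for at least the fraction $\rho=10/63$ of the time. A legal bounty that raises the enforcers' share above $1/4$ restores coexistence.

\subsection{A stable equilibrium below the threshold}

The noise cannot be omitted from Theorem~\ref{threshold}(a). Take the three-role institution with $N=3$, $s=1$, $F=1$, $\eta=0.48$, $\kappa=0.84$ and $G=0.084$, so that $\eta(N-1)<s$. If $x,y,z$ are the frequencies of $C,D,P$, then
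\[
P_D-P_C=\kappa-z(2-z),\qquad P_P-P_C=\eta y(2-z)-G .
\]
The deterministic replicator equation has the equilibrium $(0.275,0.125,0.6)$. In the coordinates $\log(y/x)$ and $\log(z/x)$, its Jacobian is
\[
\begin{pmatrix}0&-0.8\\0.672&-0.06\end{pmatrix}
\begin{pmatrix}0.109375&-0.075\\-0.075&0.24\end{pmatrix}.
\]
The determinant is positive and the trace is $-0.0048$, so the equilibrium is asymptotically stable. Under arbitrarily small nondegenerate noise, however, Lemma~\ref{escape} shows that the expected total time spent near it is finite.

\section{Conclusions}

We have determined how large a share of the sanctions enforcers must receive for cooperation to persist under noisy payoffs. Among generic institutions satisfying (I1)--(I4), the critical share is $s/(N-1)$. Above it three roles suffice, and below it no number of roles does. Additive sanctions have critical share one, whereas sanctioning each offense once lowers it to $1/(N-1)$. Thus an anti-corruption policy that pushes the enforcers' share below the threshold must replace their lost income or change the sanction schedule. Further layers of supervision on the same terms do not prevent collapse.

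The underlying exclusion principle is not specific to corruption. For regular invasion matrices, pairwise invasion rates determine the minimal communities in every dimension, whatever the nonlinear interactions are. The principle does not say whether a minimal community resists the roles outside it.

The results have limits. They concern the long run, and the transients may be very long when the noise is weak. The guaranteed fraction $\rho$ of collapse is small when sanctions are severe. We have not treated the boundary case $\eta(N-1)=s$ or exactly neutral invasions. Finally, condition (I1) excludes enforcers who sanction one another in unanimous groups, as selfish punishers do~\cite{Eldakar}. How far such mutual policing can lower the threshold is a natural next question.

\end{document}
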